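# A SHORT PROOF OF THE ORACLE PROPERTY IN SPARSE VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The one-step group SCAD estimator selects covariates and estimates their time-varying effects by solving a convex problem. Noh and Park (2010) proved its oracle property for longitudinal data by adapting earlier least squares theory and then improving a rate of convergence in three stages. In this paper we give a short proof that invokes no earlier result. One variance inequality supplies all the probability. One deterministic lemma then gives the rate of the initial estimator, the rate of the one-step estimator, and sparsity. The proof needs fewer assumptions than the original. It also shows that, with probability tending to one, the one-step estimator equals the oracle estimator and is the only local minimizer of the group SCAD criterion.

*Key words and phrases:* Basis expansion, group SCAD, longitudinal data, one-step estimator, oracle property.

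## 1. Introduction

In a longitudinal study, each of $n$ independent subjects is measured several times over an interval $\mathcal T$. Subject $i$ carries a response process $Y_i$ and a covariate process $\mathbf X_i=(X_{i1},\ldots,X_{iL})^\top$, both recorded at times $t_{i1},\ldots,t_{in_i}$. Effects that change with time are commonly described by the varying coefficient model

$$Y_i(t)=\mathbf X_i(t)^\top\boldsymbol\beta(t)+\epsilon_i(t),\qquad t\in\mathcal T. \tag{1.1}$$

Here $\boldsymbol\beta=(\beta_1,\ldots,\beta_L)^\top$ is a fixed vector of smooth functions, the pairs $(\mathbf X_i,\epsilon_i)$ are i.i.d. copies of $(\mathbf X,\epsilon)$, and $\epsilon$ is a centered process independent of $\mathbf X$. One wishes to find the $\beta_l$ that vanish and to estimate the others.

Huang, Wu and Zhou (2002, 2004) studied least squares estimation of (1.1) through basis expansions. Wang, Chen and Li (2007) and Wang, Li and Huang (2008) added a group version (gSCAD) of the SCAD penalty of Fan and Li (2001). Noh and Park (2010) linearized that penalty, following Zou and Li (2008), and established the oracle property of the resulting one-step estimator. Their proof rests on adaptations of three lemmas of Huang, Wu and Zhou (2002). It bounds the distance from the estimator to a noiseless least squares fit, sharpens that bound, and deduces sparsity by contradiction. A second, constrained, noiseless fit then gives the final rate.

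The shortest route to such results that we know in the literature is to analyze the oracle estimator first, and then verify that it solves the penalized problem. Fan, Xue and Zou (2014, Theorem 1) gave a general form of this argument for coordinatewise penalties, and Lian (2010) used a similar one for the adaptive group lasso in varying coefficient models. To follow it here, one needs a group version of their result, control of the Gram matrix, a rate for the initial estimator, and a bound on the gradient of the loss at the oracle estimator. Recently, Lu et al. (2026) proved selection consistency for a different group penalized estimator in longitudinal models. They assume sub-Gaussian errors, bounded $n_i$, and an irrepresentability condition, none of which is available here.

Our proof of the theorem of Noh and Park uses no noiseless fit, oracle estimator, intermediate rate, or subgradient. We expand the loss once, around a *nonrandom sparse* approximation of $\boldsymbol\beta$. If the penalty vanishes at that point, the minimizer fits the data at least as well as that point does, and this gives the final rate directly. The gradient of the loss at the minimizer is then too small to balance the penalty on an irrelevant group. The initial estimator is the special case of zero penalty, so it needs no separate theory.

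The individual devices are familiar. The second moment bound for the Gram matrix is that of Newey (1997), applied here to clustered data. Comparing two values of the criterion is the "basic inequality" of lasso theory, see Bühlmann and van de Geer (2011, Chapter 6) and, for spline approximations, Lian (2010). Reading sparsity from a derivative goes back at least to Fan and Li (2001, Lemma 1). Zou and Li (2008) used the vanishing of the linearized penalty on the relevant coefficients. Our contribution is an arrangement of these devices that makes the other steps unnecessary.

Section 2 defines the estimator and Section 3 states the theorem. Section 4 records some by-products. The complete proof of the theorem is in Section 5, and the by-products are proved in Section 6.

## 2. One-step gSCAD Procedure

For each $l$, let $B_{l1},\ldots,B_{lK_l}$ be functions that are linearly independent in $L_2(\mathcal T)$, and let $\mathbb G_l$ be their span. A vector $\boldsymbol\gamma=(\boldsymbol\gamma_1^\top,\ldots,\boldsymbol\gamma_L^\top)^\top$ with blocks $\boldsymbol\gamma_l\in\mathbb R^{K_l}$ represents the functions $g_l=\sum_k\gamma_{lk}B_{lk}$. We put $\|\boldsymbol\gamma_l\|_w=\|g_l\|$, where $\|\cdot\|$ is the $L_2$-norm. Let $\mathbf U_{ij}$ be the vector with entries $X_{il}(t_{ij})B_{lk}(t_{ij})$, ordered as in $\boldsymbol\gamma$. For nonrandom subject weights $w_i\ge0$, the residual sum of squares is

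$$R(\boldsymbol\gamma)=\sum_{i=1}^n w_i\sum_{j=1}^{n_i}\{Y_i(t_{ij})-\mathbf U_{ij}^\top\boldsymbol\gamma\}^2 .$$

The gSCAD criterion is $Q(\boldsymbol\gamma)=R(\boldsymbol\gamma)+\sum_l p_\lambda(\|\boldsymbol\gamma_l\|_w)$, where $p_\lambda(0)=0$ and, for a fixed $a>2$,

$$p_\lambda'(x)=\min\Big\{\lambda,\ \frac{(a\lambda-x)_+}{a-1}\Big\},\qquad x\ge0 .$$

In particular, $p_\lambda'=\lambda$ on $[0,\lambda]$ and $p_\lambda'=0$ on $[a\lambda,\infty)$. Linearizing $p_\lambda$ at the group norms of a vector $\boldsymbol\gamma'$, and dropping a constant, gives the convex criterion

$$Q_a(\boldsymbol\gamma\,|\,\boldsymbol\gamma')=R(\boldsymbol\gamma)+\sum_{l=1}^L p_\lambda'(\|\boldsymbol\gamma_l'\|_w)\,\|\boldsymbol\gamma_l\|_w . \tag{2.1}$$

The initial estimator $\hat{\boldsymbol\gamma}^0$ minimizes $R$. The *one-step gSCAD estimator* $\hat{\boldsymbol\gamma}$ minimizes $Q_a(\cdot\,|\,\hat{\boldsymbol\gamma}^0)$, and $\hat\beta_l=\sum_k\hat\gamma_{lk}B_{lk}$. Ties may be broken in any way, since Lemma 5.1 shows that both criteria are strictly convex with probability tending to one.

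## 3. Oracle Property

Label the covariates so that $\|\beta_l\|>0$ for $l\le s$ and $\beta_l\equiv0$ for $l>s$. The $n_i$ are nonrandom, and $n_i$, $w_i$, $\mathbb G_l$ and $\lambda$ may depend on $n$. We use the first four assumptions of Noh and Park (2010).

(A1) The $t_{ij}$ are i.i.d. and independent of all the processes $(Y_i,\mathbf X_i)$. Their Lebesgue density $f_T$ lies between two positive constants on $\mathcal T$.

(A2) All eigenvalues of $E\{\mathbf X(t)\mathbf X(t)^\top\}$, $t\in\mathcal T$, lie between two positive constants.

(A3) $\sup_{l,t}|X_l(t)|\le M_1$ for a constant $M_1$.

(A4) $\sup_t E\epsilon(t)^2\le M_2$ for a constant $M_2$.

By (A1), the length $|\mathcal T|$ is finite. The weights are understood to be on the usual scale, meaning that $m=\sum_i n_iw_i$ stays between two positive constants. Both standard choices, $w_i=(nn_i)^{-1}$ and $w_i=(\sum_k n_k)^{-1}$, have $m=1$. Writing $\|\cdot\|_\infty$ for the supremum norm on $\mathcal T$, set

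$$K=\max_l K_l,\qquad r^2=K\sum_{i=1}^n n_i^2w_i^2,$$

$$\rho=\max_l\inf_{g\in\mathbb G_l}\|\beta_l-g\|_\infty,\qquad A=\max_l\sup_{0\ne g\in\mathbb G_l}\frac{\|g\|_\infty}{\|g\|}.$$

**Theorem 3.1.** *Let* (A1)–(A4) *hold, and suppose that, as $n\to\infty$,*

$$\lambda\to0,\qquad \frac{\lambda}{\max\{r,\rho\}}\to\infty,\qquad Ar\to0. \tag{3.1}$$

*Then*

(a) $P(\hat\beta_l=0\text{ for every }l>s)\to1$;

(b) $\|\hat\beta_l-\beta_l\|=O_p(r+\rho)$ *for every* $l\le s$.

This contains Theorem 3.1 of Noh and Park (2010). Their growth condition requires both $A^2r^2\to0$ and $A^2K\max_i n_iw_i\to0$, and we need only the first. We also dispense with their (A5), that the $K_l$ are of the same order. Of their (A6), which compares $\|\cdot\|_w$ with the Euclidean norm, we retain only the linear independence of the basis.

The convention on $m$ is left unstated by Noh and Park, but it is part of their setting. Indeed, (5.4) below holds for any $m$, and shows that the eigenvalue bounds in their Lemma 7.1 are valid exactly when $m$ stays between positive constants. Some such convention is also needed for the theorem itself. To see this, take $L=s=1$, $X_1\equiv\beta_1\equiv1$, $n_i=1$, uniform times, standard normal errors, $\lambda=1/\log n$, and step functions on $K=\lceil n^{1/5}\rceil$ equal cells. With $w_i=n^{-2}$ all the other conditions hold, and $r+\rho=K^{1/2}n^{-3/2}$. Yet with probability tending to one $\hat\beta_1$ consists of the cell means, whose error has exact order $(K/n)^{1/2}$.

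## 4. Extensions

The argument also identifies the estimator and describes the nonconvex criterion $Q$. Let the oracle estimator $\hat{\boldsymbol\gamma}^{\rm or}$ minimize $R$ subject to $\boldsymbol\gamma_l=\mathbf 0$ for all $l>s$. Given a starting value $\boldsymbol\gamma^{(0)}$, let $\boldsymbol\gamma^{(k+1)}$ minimize $Q_a(\cdot\,|\,\boldsymbol\gamma^{(k)})$.

**Proposition 4.1.** *Under the conditions of Theorem* 3.1, *the following hold simultaneously with probability tending to one:*

(a) $\hat{\boldsymbol\gamma}=\hat{\boldsymbol\gamma}^{\rm or}$;

(b) $\boldsymbol\gamma^{(3)}=\hat{\boldsymbol\gamma}^{\rm or}$ *for every starting value* $\boldsymbol\gamma^{(0)}$;

(c) $\hat{\boldsymbol\gamma}^{\rm or}$ *is the unique local minimizer of* $Q$.

Thus the multiple local minima that motivated the one-step procedure disappear asymptotically under (3.1). For parametric counterparts of (a) and (b), see Theorem 1 and Corollary 4 of Fan, Xue and Zou (2014). For (c), see Kim and Kwon (2012). The proposition is not used in the proof of the theorem.

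## 5. Proof of Theorem 3.1

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The fitted functions and the numbers $K,r,\rho,A$ depend on the bases only through the spaces $\mathbb G_l$. We may therefore take each basis to be orthonormal, so that $\|\boldsymbol\gamma_l\|_w=|\boldsymbol\gamma_l|$.

Since $\mathbb G_l$ is finite dimensional, there is $g_l^*\in\mathbb G_l$ with $\|\beta_l-g_l^*\|_\infty\le\rho$. For $l>s$ we take $g_l^*=0$. Let $\boldsymbol\gamma^*$ represent these functions, let $e_{ij}=Y_i(t_{ij})-\mathbf U_{ij}^\top\boldsymbol\gamma^*$, and put

$$\mathbf S=\sum_i w_i\sum_j\mathbf U_{ij}\mathbf U_{ij}^\top,\qquad \mathbf z=\sum_i w_i\sum_j\mathbf U_{ij}e_{ij}.$$

Then, for every $\mathbf h$,

$$R(\boldsymbol\gamma^*+\mathbf h)=R(\boldsymbol\gamma^*)-2\mathbf z^\top\mathbf h+\mathbf h^\top\mathbf S\mathbf h. \tag{5.1}$$

**Lemma 5.1.** *Under the conditions of Theorem* 3.1, *there are constants $0<c<C$ such that the eigenvalues of $\mathbf S$ lie in $[c,C]$ with probability tending to one. Moreover, $|\mathbf z|=O_p(r+\rho)$.*

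**Proof.** The pairs $(\mathbf U_{ij},e_{ij})$ have a common distribution. Let $(\mathbf U,e)$ denote one of them, and let $\boldsymbol\Sigma=E(\mathbf U\mathbf U^\top)$. If $\mathbf u$ represents $\mathbf g=(g_1,\ldots,g_L)^\top$, then

$$\mathbf u^\top\boldsymbol\Sigma\mathbf u=\int_{\mathcal T}\mathbf g(t)^\top E\{\mathbf X(t)\mathbf X(t)^\top\}\mathbf g(t)f_T(t)\,dt,\qquad |\mathbf u|^2=\int_{\mathcal T}|\mathbf g(t)|^2dt .$$

By (A1) and (A2), the eigenvalues of $\boldsymbol\Sigma$ therefore lie between two positive constants. For fixed $t$, the function $g=\sum_kB_{lk}(t)B_{lk}$ satisfies $\|g\|^2=g(t)\le A\|g\|$, so $\sum_kB_{lk}(t)^2=\|g\|^2\le A^2$. Hence

$$E|\mathbf U|^2=\operatorname{tr}\boldsymbol\Sigma=O(K),\qquad |\mathbf U|^2\le LM_1^2A^2. \tag{5.2}$$

Let $\xi_{ij}$ stand for either $\mathbf U_{ij}\mathbf U_{ij}^\top$ or $\mathbf U_{ij}e_{ij}$. Independence between subjects, and the Cauchy–Schwarz inequality within each subject, give

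$$E\Big|\sum_i w_i\sum_j\xi_{ij}-mE\xi\Big|^2=\sum_i w_i^2\,E\Big|\sum_j(\xi_{ij}-E\xi)\Big|^2\le\frac{r^2}{K}\,E|\xi|^2. \tag{5.3}$$

For $\xi=\mathbf U\mathbf U^\top$, (5.2) gives $E|\xi|^2=E|\mathbf U|^4=O(A^2K)$. Thus

$$E|\mathbf S-m\boldsymbol\Sigma|^2=O(A^2r^2)\to0. \tag{5.4}$$

The first claim follows, since the Frobenius norm dominates the operator norm.

For $\xi=\mathbf Ue$, write $e=\epsilon+b$, where the approximation error $b=\sum_lX_l(\beta_l-g_l^*)$, evaluated at the observation time, satisfies $|b|\le LM_1\rho$. Given the time and the covariates, $\epsilon$ has mean zero and variance at most $M_2$. Hence, for every unit vector $\mathbf u$,

$$E|\xi|^2\le(M_2+L^2M_1^2\rho^2)E|\mathbf U|^2=O(K),\qquad \mathbf u^\top E\xi=E(b\,\mathbf u^\top\mathbf U)\le LM_1\rho\,(\mathbf u^\top\boldsymbol\Sigma\mathbf u)^{1/2}.$$

So $|E\xi|=O(\rho)$, and (5.3) gives $E|\mathbf z|^2=O(r^2+\rho^2)$. $\square$

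The second lemma is deterministic, so its penalty levels $\mu_l$ may depend on the data.

**Lemma 5.2.** *Suppose that the eigenvalues of $\mathbf S$ lie in $[c,C]$. Let $\bar{\boldsymbol\gamma}$ minimize $R(\boldsymbol\gamma)+\sum_l\mu_l|\boldsymbol\gamma_l|$, where $\mu_l=0$ for $l\le s$ and $\mu_l\ge0$ for $l>s$. Then*

(i) $|\bar{\boldsymbol\gamma}-\boldsymbol\gamma^*|\le2|\mathbf z|/c$;

(ii) $\bar{\boldsymbol\gamma}_l=\mathbf 0$ *whenever* $\mu_l>(2+4C/c)|\mathbf z|$.

**Proof.** The penalty is nonnegative and vanishes at $\boldsymbol\gamma^*$, so $R(\bar{\boldsymbol\gamma})\le R(\boldsymbol\gamma^*)$. With $\mathbf h=\bar{\boldsymbol\gamma}-\boldsymbol\gamma^*$, (5.1) gives

$$c|\mathbf h|^2\le\mathbf h^\top\mathbf S\mathbf h\le2|\mathbf z||\mathbf h|,$$

which is (i). If $\bar{\boldsymbol\gamma}_l\ne\mathbf 0$, the criterion is differentiable in its $l$th block at $\bar{\boldsymbol\gamma}$. Therefore $\mu_l\bar{\boldsymbol\gamma}_l/|\bar{\boldsymbol\gamma}_l|=2(\mathbf z-\mathbf S\mathbf h)_l$. Taking norms gives $\mu_l\le2|\mathbf z|+2C|\mathbf h|\le(2+4C/c)|\mathbf z|$, which proves (ii). $\square$

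**Proof of Theorem 3.1 (a).** The functions $g_l$ represented by any vector that obeys the bound in (i) satisfy

$$\max_l\|g_l-\beta_l\|\le\delta\equiv 2|\mathbf z|/c+|\mathcal T|^{1/2}\rho. \tag{5.5}$$

Let $\Omega_n$ be the event that the eigenvalues of $\mathbf S$ lie in $[c,C]$ and that both $\delta$ and $(2+4C/c)|\mathbf z|$ are less than $\lambda$. By Lemma 5.1 and (3.1), $P(\Omega_n)\to1$. We work on $\Omega_n$, with $n$ so large that $\|\beta_l\|\ge(a+1)\lambda$ for all $l\le s$.

Lemma 5.2 with every $\mu_l=0$ shows that (5.5) applies to $\hat{\boldsymbol\gamma}^0$. Hence $|\hat{\boldsymbol\gamma}_l^0|\ge a\lambda$ for $l\le s$, and $|\hat{\boldsymbol\gamma}_l^0|\le\lambda$ for $l>s$. The one-step criterion is therefore

$$Q_a(\boldsymbol\gamma\,|\,\hat{\boldsymbol\gamma}^0)=R(\boldsymbol\gamma)+\lambda\sum_{l>s}|\boldsymbol\gamma_l|. \tag{5.6}$$

So Lemma 5.2 applies to $\hat{\boldsymbol\gamma}$ as well, and (ii) gives $\hat\beta_l=0$ for all $l>s$. $\square$

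**Proof of Theorem 3.1 (b).** On the same event, (i) and (5.5) give $\|\hat\beta_l-\beta_l\|\le\delta$. By Lemma 5.1, $\delta=O_p(r+\rho)$. $\square$

## 6. Proof of Proposition 4.1

We work on $\Omega_n$, with $n$ so large that $\|\beta_l\|\ge(a+1+L/c)\lambda$ for all $l\le s$.

(a) The minimizer $\hat{\boldsymbol\gamma}$ of (5.6) lies in the subspace $\{\boldsymbol\gamma:\boldsymbol\gamma_l=\mathbf 0,\ l>s\}$. On this subspace (5.6) equals the strictly convex function $R$. Hence $\hat{\boldsymbol\gamma}=\hat{\boldsymbol\gamma}^{\rm or}$.

(b) Write $\boldsymbol\gamma^{(1)}=\boldsymbol\gamma^*+\mathbf h$, and compare the values of $Q_a(\cdot\,|\,\boldsymbol\gamma^{(0)})$ at $\boldsymbol\gamma^{(1)}$ and $\boldsymbol\gamma^*$. Since $0\le p_\lambda'\le\lambda$, (5.1) gives $c|\mathbf h|^2\le(2|\mathbf z|+L\lambda)|\mathbf h|$, whatever the starting value. Thus

$$|\boldsymbol\gamma_l^{(1)}|\ge\|\beta_l\|-\delta-L\lambda/c\ge a\lambda,\qquad l\le s.$$

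Lemma 5.2 now applies to $\boldsymbol\gamma^{(2)}$, which therefore satisfies (5.5). This was the only property of $\hat{\boldsymbol\gamma}^0$ used to obtain (5.6). So $\boldsymbol\gamma^{(3)}$ also minimizes (5.6), and it equals $\hat{\boldsymbol\gamma}^{\rm or}$.

(c) The function $Q$ is continuous and tends to infinity with $|\boldsymbol\gamma|$, so it has a minimizer. Let $\boldsymbol\gamma'$ be any local minimizer. By concavity of $p_\lambda$,

$$Q_a(\boldsymbol\gamma\,|\,\boldsymbol\gamma')-Q_a(\boldsymbol\gamma'\,|\,\boldsymbol\gamma')\ge Q(\boldsymbol\gamma)-Q(\boldsymbol\gamma')\ge0$$

for all $\boldsymbol\gamma$ near $\boldsymbol\gamma'$. Since $Q_a(\cdot\,|\,\boldsymbol\gamma')$ is strictly convex, $\boldsymbol\gamma'$ is its unique minimizer. The iteration started at $\boldsymbol\gamma'$ therefore stays there, and (b) gives $\boldsymbol\gamma'=\hat{\boldsymbol\gamma}^{\rm or}$. $\square$
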